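\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\title[Multiplicative Noise Conditioning Generates Outliers]{Overfitted Score-Based Models with Multiplicative\\ Noise Conditioning Generate Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\X}{\mathcal X}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\begin{document}

\begin{abstract}
A score-based model with multiplicative noise conditioning has the form $\sigma^{-\alpha}s(x)$. Kim (2026) showed that the deterministic sampler of the optimal such model climbs a smoothed data density, and that every training point has a stable equilibrium nearby when the minimal noise level is small. We show that these results cannot be upgraded to say that the trained sampler finds the modes of the data, or that it reproduces a positive fraction of the training set. Fix $d\geq2$ and $\alpha>0$, and train on $N$ independent samples from a regular density on $\R^d$, such as a Gaussian mixture. If the minimal noise level is polynomially smaller than $N^{-1/(d+\alpha-1)}$, then with probability tending to one the sampler returns one of the $N^{(d-1)/(d+\alpha-1)+o(1)}$ least likely training points. No training set has a smaller exponent. The noise threshold is also sharp for $\alpha\leq1$, which includes the choice of Song and Ermon (2020): above it, the sampler trained on Gaussian data collapses to a point. Our main estimate also determines the growth exponent of Steinerberger's gradient flow aggregation for $0<\alpha\leq1$.
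\end{abstract}

\maketitle

\section{Introduction}
A score-based generative model estimates the score of the data distribution at many noise levels and follows these estimates from large noise to small noise \cite{SE19,SSKKEP}. Song and Ermon \cite{SE20} proposed to represent all levels by a single network, divided by the noise magnitude. Kim \cite{Kim} computed the minimizer $s_*$ of the training loss over models $\sigma^{-\alpha}s(x)$, where $\alpha=1$ corresponds to \cite{SE20}. That paper reduces the probability flow ODE, and annealed Langevin dynamics without its noise, to the system $\dot x=s_*(x)$.

Two conclusions are drawn in \cite{Kim}. First, trajectories ascend a smoothed density and approach its critical points (Theorems 4.2 and 4.3 there), which suggests that they find the modes of the data. Second, when the minimal noise level $\sigma_\varepsilon$ is small, each of the $N$ training points has a stable equilibrium nearby (Theorem 4.4 there), which suggests that the model reproduces its training set. These theorems describe where a trajectory can end. Here we determine where it does end when it starts from noise, and we find that both suggestions fail for the overfitted model.

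The simplest instance is $\alpha=1$ with $N$ standard Gaussian training points in $\R^d$, $d\geq2$. If $\sigma_\varepsilon=N^{-\gamma}$, then the generated sample $Y$ satisfies, in probability,
\begin{equation}\label{gaussian}
Y\to0\quad\text{if }0<\gamma<\frac1d,\qquad\qquad \frac{|Y|^2}{\log N}\to\frac2d\quad\text{if }\gamma>\frac1d .
\end{equation}
In the second case $Y$ is a copy of one of the $N^{1-1/d+o(1)}$ outermost training points. These few points intercept almost all trajectories before they reach the bulk of the data.

Earlier work on generative flows without a time input has mostly explained why they succeed. Sun et al.\ \cite{Sun} and Sahraee-Ardakan et al.\ \cite{SDM} study networks that are not told the noise level. Kadkhodaie et al.\ \cite{KPCS} prove sampling guarantees for such networks when the intrinsic dimension of the data is much smaller than $d$. Poisson flow \cite{XLTJ} and the Beckmann transport models of \cite{BTM} sample exactly because their fields conserve flux; in the present family this corresponds to $\alpha=0$. It is observed in \cite{BTM} that a loss which breaks the flux balance can bias the output. Our results show that for $\alpha>0$ and data of full dimension, the output leaves the bulk of the distribution altogether, and they identify where it goes.

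The closest mathematical work is Steinerberger's \cite{St} on gradient flow aggregation. There, a particle in the plane follows the gradient of $\sum_j|x-x_j|^{-\alpha}$, which is our system without its noise cutoffs, until it touches one of $n$ earlier particles. A flux argument bounds the probability of touching a given particle by $Cn^{(\alpha-1)/(2\alpha+2)}$, and gives nothing for $\alpha\geq1$. We run that argument with a nonlinear flux. The flux comes from the superposition principle for the $p$-Laplacian, found by Crandall and Zhang \cite{CZ} and developed in \cite{LM,Br}.

In Section \ref{sec-2}, we recall the model. In Section \ref{sec-3}, we prove a hitting estimate and deduce that the overfitted sampler retrieves, in the worst case, a number of training points of order exactly $N^{(d-1)/(d+\alpha-1)}$. The estimate also improves the bounds of \cite{St} for every $\alpha>0$. Section \ref{sec-4} contains the main result: independent samples attain this worst-case exponent, and the retrieved points are the outliers. Complete proofs are in Appendix \ref{app}.

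\section{The trained model and its sampler}\label{sec-2}
In this section, we fix notation and define the generated sample. Throughout, $d\geq2$ and $\alpha>0$ are fixed, the extreme noise levels satisfy $0<2\sigma_\varepsilon\leq\sigma_T$, and
\[
m:=d+\alpha,\qquad \beta:=\frac{d-1}{m-1},\qquad \kappa:=1-\beta=\frac{\alpha}{m-1}.
\]

\subsection{Optimal model}
Let $\X=\{x_1,\dots,x_N\}\subset\R^d$, and let $p_\sigma$ be the uniform distribution on $\X$ convolved with $\mathcal N(0,\sigma^2I)$. Up to an additive constant, the likelihood-weighted training loss is
\[
\int_{\sigma_\varepsilon}^{\sigma_T}\int_{\R^d}\big|\sigma^{-\alpha}s(x)-\nabla\log p_\sigma(x)\big|^2p_\sigma(x)\,dx\,2\sigma\,d\sigma .
\]
Put $\Phi(q,z):=\int_{\sigma_T^{-2}}^{\sigma_\varepsilon^{-2}}w^{q-1}e^{-zw}dw$ and
\[
L(x):=\frac1N\sum_{j=1}^N\Phi\Big(\frac m2-1,\frac{|x-x_j|^2}2\Big),\qquad
\tilde L(x):=\frac1N\sum_{j=1}^N\Phi\Big(\frac{m+\alpha}2-1,\frac{|x-x_j|^2}2\Big).
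\]
By \cite[Proposition 2.1]{Kim}, the minimizer is $s_*=F/\tilde L$, where
\begin{equation}\label{field}
F(x):=\nabla L(x)=\frac1N\sum_{j=1}^Nk(|x-x_j|)(x_j-x),\qquad k(u):=\Phi\Big(\frac m2,\frac{u^2}2\Big).
\end{equation}

\subsection{Sampling process}
We study
\begin{equation}\label{system}
\frac{dx}{dt}=s_*(x),\qquad x(0)\sim\mathcal N(0,\sigma_T^2I),\qquad Y:=\lim_{t\to\infty}x(t).
\end{equation}
The field $F$ points inward on every sphere enclosing $\X$, so trajectories are bounded. Since $\tilde L$ is continuous and positive, they are time changes of the trajectories of $F$. The limit $Y$ exists because $L$ is real analytic, and every bounded gradient trajectory of a real analytic function converges \cite{Lo}. We say that the sampler \emph{returns} $x_i$ if $|Y-x_i|\leq\sigma_\varepsilon$.

The lower noise cutoff will matter only within distance
\[
a_*:=2\sigma_\varepsilon\sqrt{m\log(\sigma_T/\sigma_\varepsilon)}>\sigma_\varepsilon
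\]
of the training set. A trajectory \emph{reaches a set $S$ directly} if, for some $t\geq0$, we have $x(t)\in S$ and $\dist(x(t'),\X)\geq a_*$ for all $t'\in[0,t]$.

\section{Retrieval of training points}\label{sec-3}
In this section the training set is arbitrary, and the constants $c,C>0$ depend only on $d$ and $\alpha$.

\begin{proposition}\label{hit}
Let $\X\subset\overline B(0,R)$ with $a_*\leq R\leq\sigma_T$, and let $S$ be a Borel subset of any sphere in $\R^d$. Then
\[
\PP\big(|x(0)|\geq2R\text{ and the trajectory reaches $S$ directly}\big)\leq C\int_S|F|^\beta\,d\mathcal H^{d-1}.
\]
\end{proposition}
\begin{proof}
Away from $\X$, the field $|F|^{\beta-1}F$ has nonnegative divergence. Its flux through a tube of trajectories therefore increases along the tube, and on the starting sphere it controls the probability of the tube. See Appendix \ref{proofhit}.
\end{proof}

With the correct score, each training point would be generated with probability close to $1/N$. The next theorem says exactly how much of this survives.

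\begin{theorem}\label{count}
\textup{(i)} Let $\X\subset\overline B(0,R)$ consist of $N\geq2$ points with minimal distance $\Delta>0$. Assume that $R\leq\sigma_T$ and $a_*\leq c\Delta N^{-1/(m-1)}$. Almost surely on the event $|x(0)|\geq2R$, the sampler returns a training point. Moreover,
\[
\PP\big(|x(0)|\geq2R\text{ and the sampler returns }x_i\big)\leq CN^{-\beta},\qquad 1\leq i\leq N.
\]
In particular, if $\sigma_T/R$ is large, at least $cN^\beta$ training points are needed to account for half of the output.

\textup{(ii)} For every large $N$ there are a set $\X\subset\overline B(0,1)$ of $N$ points and a subset $\mathcal C\subset\X$ with $|\mathcal C|\leq CN^\beta$ such that the following holds. If $\sigma_\varepsilon\leq cN^{-1/(m-1)}$ and $\sigma_T\geq2$, then no trajectory that starts outside the unit ball returns a point of $\X\setminus\mathcal C$.
\end{theorem}
\begin{proof}
For (i), we apply Proposition \ref{hit} to a small sphere around $x_i$. For (ii), we spread $\mathcal C$ evenly over the unit sphere and place the other points well inside. See Appendix \ref{proofcount}.
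\end{proof}

The absence of spurious attractors in (i) has a long history for inverse power potentials \cite{BCDZ}. Our concern is the exponent $\beta$.

Proposition \ref{hit} also applies to gradient flow aggregation \cite{St}. This process starts with one particle in $\R^2$. Given $x_1,\dots,x_n$, a new particle starts uniformly on a circle whose radius tends to infinity. It follows the gradient of $\sum_j|x-x_j|^{-\alpha}$ and stops when it first comes within distance $1$ of some $x_i$, to which it is then attached. The limit is shown to exist in \cite{St} when the potential has finitely many critical points. Our bounds are uniform in the radius, so they hold for any limit.

\begin{corollary}\label{gfa}
For $n\geq2$, let $q_n=n^{-1/2}$ if $0<\alpha<1$, let $q_n=(n^{-1}\log n)^{1/2}$ if $\alpha=1$, and let $q_n=n^{-1/(1+\alpha)}$ if $\alpha>1$. Given $x_1,\dots,x_n$, the new particle attaches to any particular $x_i$ with probability at most $Cq_n$. Moreover, $\operatorname{diam}\{x_1,\dots,x_n\}\leq Cnq_n$ with probability tending to one.
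\end{corollary}
\begin{proof}
We combine the hitting estimate with a packing bound and Kesten's path counting \cite{Ke}. See Appendix \ref{proofgfa}.
\end{proof}

The diameter is always at least $c\sqrt n$. Hence the growth exponent equals $1/2$ for $0<\alpha\leq1$, and growth is sub-ballistic for every finite $\alpha$. The bound on the exponent in \cite{St} is $(3\alpha+1)/(2\alpha+2)$ for $\alpha\leq1$. The corollary answers Problem 5 of \cite[Section 1.7]{St}, and Problem 3 in the range $0<\alpha\leq1$.

\section{Behavior of the sampling process on random training sets}\label{sec-4}
In this section, we show that the shielding built by hand in Theorem \ref{count}(ii) arises spontaneously in ordinary data. All limits are taken as $N\to\infty$, and the noise levels are deterministic functions of $N$.

\begin{assumption}\label{ass}
The training points $X_1,\dots,X_N$ are independent samples from a positive $C^1$ density $\rho$ on $\R^d$, and are independent of $x(0)$. For some constants $p,K>0$,
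\[
\rho(x)\leq Ke^{-|x|^p/K},\qquad |\nabla\log\rho(x)|\leq K(1+|x|)^K,\qquad \frac{\sigma_T}{(\log N)^{1/p}}\to\infty,\qquad \sigma_T\leq N^K .
\]
\end{assumption}

Finite mixtures of nondegenerate Gaussians are admissible with $p=2$, and so is any compactly supported distribution convolved with a Gaussian. The lower bound on $\sigma_T$ makes the initial noise large compared with the diameter of the training set. We order the training points from least to most likely by
\[
\rank(i):=\#\{j:\rho(X_j)\leq\rho(X_i)\}.
\]

\subsection{Small minimal noise}

\begin{theorem}\label{main}
Suppose that Assumption \ref{ass} holds and that $\sigma_\varepsilon\leq N^{-\gamma}$ for some $\gamma>\frac1{d+\alpha-1}$. Let $X_I$ be a training point nearest to $Y$. Then the sampler returns $X_I$ with probability tending to one, and
\[
\frac{\log\rank(I)}{\log N}\to\frac{d-1}{d+\alpha-1},\qquad\qquad \frac{\log\rho(Y)}{\log N}\to-\frac{\alpha}{d+\alpha-1}
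\]
in probability. The second limit also holds with $\sup_{t\geq0}\rho(x(t))$ in place of $\rho(Y)$.
\end{theorem}
\begin{proof}
We explain the idea here and give the proof in Appendix \ref{proofmain}. One training point exerts a force of order $N^{-1}u^{1-m}$ at distance $u$. It therefore overcomes a field of order one within distance $r=N^{-1/(m-1)}$. Among such traps, the mean free path is $(N\rho r^{d-1})^{-1}=N^{-\kappa}/\rho$, which predicts capture where $\rho\approx N^{-\kappa}$.

The difficulty is that the trajectory depends on all the traps and might be steered around them. We control this through the single quantity
\[
\tau=\int\frac1N\sum_{j}|x(t)-X_j|^{-m}dt,
\]
computed along the flow of $F$. Large values of $\tau$ are unlikely, because the flow expands volume by a factor of at least $e^{c\tau}$. If $\tau$ is small, the trajectory is stable under insertion of one more training point. If it also reached densities well above $N^{-\kappa}$, the inserted point would, in expectation, contribute more to $\tau$ than exchangeability allows. Finally, Proposition \ref{hit} excludes capture at densities well below $N^{-\kappa}$.
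\end{proof}

\begin{remark}
No lower bound on $\sigma_\varepsilon$ is assumed. The theorem thus covers the regime of \cite[Theorem 4.4]{Kim}, in which all $N$ training points have stable equilibria nearby. Its last assertion shows that no stopping rule repairs the sampler. In particular, the probability flow ODE, which runs \eqref{system} for a finite time, also stays in the tails.
\end{remark}

\subsection{Sharpness of the noise threshold}
For $\alpha\leq1$, the condition on $\gamma$ cannot be relaxed to any smaller threshold.

\begin{theorem}\label{modes}
Suppose that Assumption \ref{ass} holds, that $0<\alpha\leq1$, and that $N^{-\gamma}\leq\sigma_\varepsilon\leq\frac12$ for some $0<\gamma<\frac1{d+\alpha-1}$. There is a constant $R_0$ such that, with probability tending to one, every equilibrium of \eqref{system} lies in $B(0,R_0)$. On this event $\rho(Y)$ is bounded below by a positive constant. If $\rho$ is the standard Gaussian density, then $Y\to0$ in probability.
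\end{theorem}
\begin{proof}
In this range $F$ is uniformly close to its expectation, which has no zeros in the tails. See Appendix \ref{proofmodes}.
\end{proof}

Taking $\alpha=1$ in Theorems \ref{main} and \ref{modes} gives \eqref{gaussian}.

\section{Conclusion}
The overfitted model with multiplicative noise conditioning stores all $N$ training points, but on regular data its deterministic sampler retrieves essentially only the $N^{\beta+o(1)}$ least likely ones. The exponent $\beta=(d-1)/(d+\alpha-1)$ is the smallest that any training set allows. For Gaussian data and $\alpha\leq1$, raising the minimal noise level polynomially above $N^{-1/(d+\alpha-1)}$ replaces the outliers by collapse to the mode.

These results concern the exact minimizer, the noise-free sampler and fixed dimension. The retrieved fraction $N^{-\kappa}$ is small only when $\alpha\log N$ is large compared with $d+\alpha$, so there is no conflict with the success of these models on images. We have not treated the critical value of $\gamma$, nor located the noise threshold for $\alpha>1$.

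\appendix
\section{Proofs}\label{app}
We write $a=\sigma_\varepsilon$ and $b=\sigma_T$. Our statements do not depend on the time parametrization, so from now on trajectories are those of the flow $\phi_t$ of $F$. The letters $c,C$ denote positive constants that depend only on $d,\alpha$ and, under Assumption \ref{ass}, on $\rho,p,K$.

\subsection{Auxiliary lemmas concerning $k$ and $F$}

\begin{lemma}\label{kernel}
The function $k$ is positive and decreasing, and
\begin{align}
k(u)+u|k'(u)|&\leq C\max\{u,a\}^{-m}&&(u\geq0),\label{kup}\\
k(u)&\geq cu^{-m}e^{-u^2/2b^2}&&(u\geq a),\label{klow}\\
-uk'(u)&\geq mk(u)&&(u\geq a_*).\label{krec}
\end{align}
\end{lemma}
\begin{proof}
We have $k'(u)=-u\Phi(\frac m2+1,\frac{u^2}2)$. For $q>0$ we have $\Phi(q,z)\leq\min\{\Gamma(q)z^{-q},a^{-2q}/q\}$, which gives \eqref{kup}. Next,
\[
k(u)=u^{-m}\int_{u^2/b^2}^{u^2/a^2}v^{m/2-1}e^{-v/2}dv .
\]
For $u\geq a$, the interval of integration has length at least $3/4$. Writing $v=u^2/b^2+w$ and using $v^{m/2-1}\geq w^{m/2-1}$ gives \eqref{klow}. Finally, integration by parts in the definition of $\Phi$ gives
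\[
-uk'(u)-mk(u)=2b^{-m}e^{-u^2/2b^2}-2a^{-m}e^{-u^2/2a^2}.
\]
The right side is nonnegative once $\frac{u^2}2(a^{-2}-b^{-2})\geq m\log(b/a)$. This holds for $u\geq a_*$.
\end{proof}

\begin{lemma}\label{divergence}
Let $V(x):=\frac1N\sum_jk(|x-x_j|)$. If $\dist(x,\X)\geq a_*$, then for every unit vector $e$,
\[
\dv F(x)\geq\alpha V(x)\qquad\text{and}\qquad \dv F(x)\geq\kappa\,e^\top DF(x)e .
\]
\end{lemma}
\begin{proof}
With $u_j=|x-x_j|$ and $e_j=(x_j-x)/u_j$, we have
\[
DF=-VI+M,\qquad M:=\frac1N\sum_j\big(-u_jk'(u_j)\big)e_je_j^\top\succeq0 .
\]
By \eqref{krec}, $\operatorname{tr}M=mV+H$ with $H\geq0$. Hence $\dv F=\alpha V+H$. Also
\[
\kappa\,e^\top DFe\leq\kappa(\operatorname{tr}M-V)=\alpha V+\kappa H\leq\dv F.\qedhere
\]
\end{proof}

The second inequality implies that $L$ is $(1+\beta)$-subharmonic in this region. For the kernel without cutoffs, this is contained in \cite[Lemma 1]{Br}.

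\begin{lemma}\label{coordinates}
Let $\X\subset\overline B(0,R)$, $\varrho\geq2R\geq a$ and $\Sigma=\partial B(0,\varrho)$. For $z\in\Sigma$, the inward speed $\nu(z):=-F(z)\cdot z/\varrho$ satisfies
\[
\nu(z)\geq\tfrac13|F(z)|,\qquad \nu(z)\geq c\varrho^{1-m}e^{-(\varrho+R)^2/2b^2}.
\]
The map $\Psi(z,t):=\phi_t(z)$ is a diffeomorphism from $\Sigma\times\R$ onto an open set, and it maps $\Sigma\times(0,\infty)$ into $B(0,\varrho)$. Its Jacobian is $\nu(z)J(z,t)$, where
\[
J(z,t):=\det D\phi_t(z)=\exp\int_0^t\dv F(\phi_{t'}(z))\,dt' .
\]
\end{lemma}
\begin{proof}
Each vector $x_j-z$ has inward component at least $\varrho/2$ and length at most $\varrho+R\leq3\varrho/2$. Together with \eqref{klow}, this gives the two bounds. The flow is complete because $F$ is smooth and bounded. Since $\nu>0$, a trajectory crosses $\Sigma$ at most once, and does so inward. So $\Psi$ is injective. The formula for the Jacobian follows from $F(\phi_t(z))=D\phi_t(z)F(z)$ and Liouville's formula.
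\end{proof}

\subsection{Proof of Proposition \ref{hit}}\label{proofhit}
Condition on $|x(0)|=\varrho\geq2R$, so that $x(0)$ is uniform on $\Sigma=\partial B(0,\varrho)$. Define the smooth map $\pi$ by $\pi(\Psi(z,t))=z$. Let $S'$ be the set of points $x=\Psi(z,t)\in S$ with $t\geq0$ such that the trajectory from $z$ to $x$ stays at distance at least $a_*$ from $\X$. We have to bound the area of $\pi(S')$.

Fix $x=\Psi(z,t)\in S'$. Along the trajectory, $\frac d{dt}\log|F|=e^\top DFe$ with $e=F/|F|$. Lemma \ref{divergence} therefore gives
\begin{equation}\label{expansion}
J(z,t)\geq\big(|F(x)|/|F(z)|\big)^\kappa .
\end{equation}
Let $v_1,\dots,v_{d-1}$ be an orthonormal tangent frame at $x$ of the sphere containing $S$. Each $v_i$ equals $D\phi_t(z)D\pi(x)v_i$ plus a multiple of $F(x)=D\phi_t(z)F(z)$. Hence
\[
\det[F(x),v_1,\dots,v_{d-1}]=J(z,t)\det[F(z),D\pi(x)v_1,\dots,D\pi(x)v_{d-1}].
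\]
By \eqref{expansion}, Lemma \ref{coordinates} and $(m-1)\beta=d-1$, the tangential Jacobian of $\pi$ at $x$ is at most
\[
\frac{|F(x)|}{\nu(z)J(z,t)}\leq3\Big(\frac{|F(x)|}{|F(z)|}\Big)^\beta\leq C\varrho^{d-1}e^{\beta(\varrho+R)^2/2b^2}|F(x)|^\beta .
\]
The area formula yields
\begin{equation}\label{onesphere}
\frac{\mathcal H^{d-1}(\pi(S'))}{\mathcal H^{d-1}(\Sigma)}\leq Ce^{\beta(\varrho+R)^2/2b^2}\int_S|F|^\beta\,d\mathcal H^{d-1}.
\end{equation}
It remains to average over $\varrho=b|Z|$, where $Z$ is a standard Gaussian vector. Since $R\leq b$, the exponential factor has mean at most $\EE e^{\beta(|Z|+1)^2/2}$. This is finite because $\beta<1$.\qed

\subsection{Proof of Theorem \ref{count}}\label{proofcount}
(i) Assume that $a_*\leq c_0\Delta N^{-1/(m-1)}$ with $c_0\leq1/4$. Then $a_*\leq R$. If $a\leq|x-x_j|\leq a_*$, the $j$-th term of \eqref{field} points toward $x_j$ and has length at least $cN^{-1}a_*^{1-m}$. The other terms have total length at most
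\[
C\Delta^{1-m}\leq Cc_0^{m-1}N^{-1}a_*^{1-m}.
\]
For small $c_0$, the distance to $x_j$ therefore decreases at a rate bounded below. Thus a trajectory that reaches $\partial B(x_j,a_*)$ returns $x_j$.

It follows that a trajectory with $|x(0)|\geq2R$ returns $x_i$ exactly when it reaches $\partial B(x_i,a_*)$ directly. On this sphere $|F|\leq CN^{-1}a_*^{1-m}$. Proposition \ref{hit} bounds the probability by
\[
Ca_*^{d-1}\big(N^{-1}a_*^{1-m}\big)^\beta=CN^{-\beta}.
\]
A trajectory with $|x(0)|\geq2R$ that returns no training point stays forever in a compact set $\{|x|\leq n,\ \dist(x,\X)\geq a_*\}$, for some integer $n$. On this set $\dv F$ has a positive lower bound. By Liouville's formula, the points whose trajectories stay there form a null set.

(ii) Let $h=h_0N^{-1/(m-1)}$, where $h_0$ is a small constant, and suppose that $a\leq h$ and $b\geq2$. Let $\mathcal C$ be a maximal $h$-separated subset of the unit sphere. Then $|\mathcal C|\leq Ch_0^{1-d}N^\beta<N$ for large $N$. Place the remaining points anywhere in $B(0,\frac12)$. It suffices to show that $F(x)\cdot\omega>0$ whenever $x=(1-h)\omega$ and $|\omega|=1$, since no trajectory can then enter $B(0,1-h)$.

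For $y\in\mathcal C$ and $u=|y-\omega|$, we have
\[
(y-x)\cdot\omega=h-u^2/2,\qquad |y-x|^2=h^2+(1-h)u^2 .
\]
By maximality, some $y\in\mathcal C$ has $u\leq h$. Each such point contributes at least $cN^{-1}h^{1-m}=ch_0^{1-m}$ to $F(x)\cdot\omega$. A point with $u>h$ contributes at least $-CN^{-1}u^{2-m}$. For $t\geq h$, at most $C(t/h)^{d-1}$ points of $\mathcal C$ have $u\leq2t$. The negative contributions from $\mathcal C$ thus have total size at most
\[
\frac CN\sum_{t=2^jh\leq2,\ j\geq0}(t/h)^{d-1}t^{2-m}\leq Ch_0^{1-m}h^{\min\{\alpha,1\}}\log(1/h).
\]
The points in $B(0,\frac12)$ contribute at least $-C$ in total. Hence $F(x)\cdot\omega\geq(c-o(1))h_0^{1-m}-C$, which is positive for small $h_0$ and large $N$.\qed

\subsection{Proof of Corollary \ref{gfa}}\label{proofgfa}
Up to a time change, the particle follows \eqref{field} with $d=2$, $N=n$ and $k(u)=u^{-m}$. For this kernel, \eqref{krec} is an equality for all $u>0$, and \eqref{klow} holds without the exponential. We use the flow on $\R^2\setminus\X$, on its maximal intervals of existence. The proof of \eqref{onesphere} then applies and gives the bound $C\int_S|F|^\beta d\mathcal H^1$, uniformly in large $\varrho$. Here $\beta=1/(1+\alpha)$.

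Take $S=\{x:|x-x_i|=1=\dist(x,\X)\}$. The particles are $1$-separated, so the $j$-th nearest particle to a point of $S$ is at distance at least $c\sqrt j$. On $S$ we get
\[
|F|^\beta\leq\Big(\frac Cn\sum_{j=1}^nj^{-(1+\alpha)/2}\Big)^{1/(1+\alpha)}\leq Cq_n ,
\]
which proves the first claim.

Put $q_1=1$. If the diameter exceeds $2l$, there is a chain $1=i_0<i_1<\dots<i_l\leq n$ in which each particle is attached to the preceding one. By successive conditioning, the probability that such a chain exists is at most
\[
\sum_{i_1<\dots<i_l}\ \prod_{j=1}^lCq_{i_j-1}\leq\frac1{l!}\Big(C\sum_{j<n}q_j\Big)^l\leq\Big(\frac{C'nq_n}l\Big)^l .
\]
This tends to zero for $l=\lceil2C'nq_n\rceil$.\qed

\subsection{Proof of Theorem \ref{main}}\label{proofmain}
Fix $0<\eta\leq\min\{\kappa,\frac1{3(m-1)}\}$. Let $\delta>0$ be small in terms of $d,\alpha,\gamma,\eta$, and let $N$ be large. The constants $c_1,C_1,C_2,A$ below depend only on $d$ and $\alpha$. Every factor $N^{o(1)}$ is deterministic. Define
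\begin{gather*}
R:=(2K\log N)^{1/p},\quad B:=\overline B(0,2R),\quad \Sigma:=\partial B,\quad \ell:=\min\{1,K^{-1}(2+2R)^{-K}\},\\
r:=N^{-1/(m-1)},\qquad r_0:=rN^{-\delta},\qquad v:=N^{m\delta},\qquad \bar\rho:=N^{-\kappa+\eta},\\
D:=\{x\in B:\rho(x)\leq e^3\bar\rho\},\qquad \Omega:=\{x:\dist(x,\X)\geq r_0\}.
\end{gather*}
Note that $r^{m-1}=N^{-1}$, $r^{d-1}=N^{-\beta}$ and $r^\alpha=N^{-\kappa}$. Both $R$ and $1/\ell$ are $N^{o(1)}$. We have $3R\leq b$, and $a_*\leq N^{-\gamma+o(1)}\leq r_0$ if $\delta<\gamma-\frac1{m-1}$. Assumption \ref{ass} gives $\rho\leq KN^{-2}<\bar\rho/e$ outside $B(0,R)$, and
\begin{equation}\label{harnack}
e^{-1}\leq\rho(y)/\rho(x)\leq e\qquad\text{for }x\in B,\ |x-y|\leq\ell .
\end{equation}

$\bullet$ Step 1: There is an event $\mathcal E$, determined by the training set, with $\PP(\mathcal E)\to1$, on which $\X\subset B(0,R)$ and
\begin{equation}\label{force}
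U_u(x):=\frac1N\sum_{j:\,|x-X_j|\geq u}|x-X_j|^{1-m}\leq N^{o(1)}(r/u)^{m-1}\qquad(x\in D,\ 0<u\leq r).
\end{equation}
In particular, $|F|\leq CU_{r_0}\leq v$ on $D\cap\Omega$.

{\it Proof of Step 1.} The tail bound gives $\PP(|X_1|\geq R)=O(N^{-3/2})$, so $\X\subset B(0,R)$ with probability tending to one.

Let $n(x,t)$ be the number of training points within distance $t$ of $x$. For $x\in D$ and $r\leq t\leq\ell$, \eqref{harnack} gives
\[
\EE n(x,t)\leq CN\bar\rho\,t^d=CN^\eta t\,(t/r)^{d-1}\leq C(t/r)^{m-1}.
\]
In the last step we used $N^\eta t\leq(t/r)^\alpha$. This inequality holds at $t=r$ and at $t=1$, and hence in between. By Chernoff's bound, $n(x,t)\leq(\log N)^2(t/r)^{m-1}$ except with probability $2^{-(\log N)^2}$.

We take a union bound over an $r$-net of $D$, of polynomial size, and over the radii $2^jr\leq\ell$. With probability tending to one, it follows that
\[
n(x,t)\leq N^{o(1)}(t/r)^{m-1}\qquad\text{for all }x\in D,\ r\leq t\leq\ell/4 .
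\]
For $t>\ell/4$ the same bound holds because $n(x,t)\leq N=r^{1-m}$. The points within distance $r$ of $x$ now contribute at most $N^{o(1)}(r/u)^{m-1}$ to $U_u(x)$. Each of the $O(\log N)$ dyadic shells between $r$ and $3R$ contributes at most $N^{o(1)}$. This proves \eqref{force}.\\

For a trajectory $x(t)=\phi_t(z)$ with $z\in\Sigma$, let $T_0,T_1,T_2\in[0,\infty]$ be the first times at which, respectively,
\[
\dist(x(t),\X)\leq r_0,\qquad \rho(x(t))=\bar\rho,\qquad \rho(x(t))=e^2\bar\rho .
\]
In Steps 2--4, $z$ is uniform on $\Sigma$ and independent of the training set. Put
\[
W(x):=\frac1N\sum_{j=1}^N|x-X_j|^{-m},\qquad \tau(t):=\int_0^tW(x(t'))\,dt' .
\]
By Lemmas \ref{kernel} and \ref{divergence}, on $\mathcal E$ we have
\begin{equation}\label{twosided}
\|DF\|\leq CW\quad\text{on }\R^d\setminus\X,\qquad\qquad \dv F\geq c_1W\quad\text{on }B\cap\Omega ,
\end{equation}
with constants depending only on $d$ and $\alpha$. Let $\lambda:=c_1^{-1}(m+1)\delta\log N$ and
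\[
\mathcal G:=\mathcal E\cap\{T_1\leq T_0<\infty,\ \tau(T_1)\leq\lambda\}.
\]

$\bullet$ Step 2: $\PP(\mathcal E\cap\{T_2\leq T_0\})\leq\PP(\mathcal G)+o(1)$.

{\it Proof of Step 2.} Fix a training set in $\mathcal E$. By Lemma \ref{coordinates},
\[
\int_\Sigma\int_0^\infty\nu(z)J(z,t)\,dt\,d\mathcal H^{d-1}(z)\leq|B|,\qquad \nu\geq cR^{1-m}.
\]
For $t\leq T_0$ we have $J\geq e^{c_1\tau(t)}$ by \eqref{twosided}. Hence
\[
\EE_z\int_0^{T_0}e^{c_1\tau(t)}dt\leq CR^m .
\]
In particular, $T_0<\infty$ almost surely. Suppose that $T_2\leq T_0<\infty$. During $[T_1,T_2]$ the trajectory lies in $D\cap\Omega$, and by \eqref{harnack} it travels a distance of at least $\ell$. So $T_2-T_1\geq\ell/v$. Markov's inequality gives
\[
\PP_z\big(T_2\leq T_0,\ \tau(T_1)>\lambda\big)\leq CR^m\frac v\ell e^{-c_1\lambda}=N^{-\delta+o(1)}.
\]

We next insert a point $y$ into the training set. Let $x^y(t)$ be the trajectory from $z$ of the field $x\mapsto F(x)+N^{-1}k(|x-y|)(y-x)$.\\

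$\bullet$ Step 3: There is a constant $A$ with the following property. For every training set and starting point in $\mathcal G$, there is a set $\mathcal T$ with $\int_{\mathcal T}\rho\geq N^{-1+\eta-o(1)}$ such that each $y\in\mathcal T$ has a time $t_y$ with
\begin{equation}\label{insertion}
\int_0^{t_y}W(x^y(t))\,dt\leq2^m\lambda,\qquad \xi\leq\frac1N\int_0^{t_y}|x^y(t)-y|^{-m}dt<\infty,
\end{equation}
where $\xi:=3^{-m}N^{-((m-1)A+m)\delta}$.

{\it Proof of Step 3.} On $[0,T_1]$ the trajectory lies in $D\cap\Omega$. We first show that it does not linger near any point. By \eqref{twosided},
\[
|F(x(t))|\geq|F(z)|e^{-C\lambda}\geq cR^{1-m}e^{-C\lambda}.
\]
The derivative of $u\mapsto\Phi(\frac m2-1,\frac{u^2}2)$ is $-uk(u)$, whose size is at most $Cu^{1-m}$. Applying the mean value theorem to each term of $L$, we get
\[
|L(x)-L(x')|\leq C\big(U_{r_0}(x)+U_{r_0}(x')\big)|x-x'|\leq Cv|x-x'|\qquad(x,x'\in D\cap\Omega).
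\]
Since $\frac d{dt}L(x(t))=|F(x(t))|^2$, the last two displays imply
\begin{equation}\label{chord}
|t-t'|\leq N^{C_1\delta}|x(t)-x(t')|\qquad(t,t'\in[0,T_1]).
\end{equation}

Let $s:=rN^{A\delta}$, with $A>0$ to be chosen. For small $\delta$ we have $s\leq\ell/8$. By \eqref{harnack}, $|z-x(T_1)|>\ell$. So for each integer $0\leq j\leq\ell/(4s)$ we can choose a point of $x([0,T_1])$ at distance $2js$ from $x(T_1)$. Let $\mathcal T$ be the union of the open balls of radius $s$ around these points. The balls are disjoint and lie in $B(x(T_1),5\ell/8)$, where $\rho\geq\bar\rho/e$. Therefore
\[
\int_{\mathcal T}\rho\geq c\bar\rho\,\ell s^{d-1}\geq c\bar\rho\,\ell r^{d-1}=N^{-1+\eta-o(1)}.
\]

Fix $y\in\mathcal T$. Then $|z-y|\geq3s$, and there is a first time $t_y\leq T_1$ at which $|x(t)-y|=s$. By \eqref{chord}, the time spent within distance $u$ of $y$ before $t_y$ is at most $2N^{C_1\delta}u$. Summing over dyadic values of $u\geq s$, and using $m>2$, we get
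\[
\frac1N\int_0^{t_y}|x(t)-y|^{1-m}dt\leq CN^{C_1\delta-1}s^{2-m}=CrN^{(C_1-(m-2)A)\delta}.
\]
Let $w(t):=|x^y(t)-x(t)|$, and suppose that $w\leq r_0/2$ on $[0,t]$ for some $t\leq t_y$. At these times, moving from $x$ to any point of the segment $[x,x^y]$ at most halves the distances to $X_1,\dots,X_N$ and $y$. By \eqref{twosided} and \eqref{kup},
\[
w(t)\leq C\int_0^tW(x(t'))w(t')\,dt'+\frac CN\int_0^t|x(t')-y|^{1-m}dt' .
\]
Gr\"onwall's inequality and $\tau(T_1)\leq\lambda$ give $w(t)\leq rN^{(C_2-(m-2)A)\delta}$, where $C_2$ does not depend on $A$. We choose $A:=(C_2+2)/(m-2)$. Then $w(t)\leq rN^{-2\delta}<r_0/2$. By continuity, $w<r_0/2$ on all of $[0,t_y]$.

It follows that $W(x^y)\leq2^mW(x)$ and $|x^y-y|\geq s/2$ on $[0,t_y]$. This gives the two upper bounds in \eqref{insertion}. The speed of $x(t)$ is at most $v$, so $t_y\geq s/v$ and $|x^y(t)-y|\leq3s$ on $[t_y-s/v,t_y]$. The lower bound in \eqref{insertion} follows from $N^{-1}(3s)^{-m}s/v=\xi$.\\

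$\bullet$ Step 4: $\PP(\mathcal G)\to0$.

{\it Proof of Step 4.} Let $y=X_{N+1}$ be a further independent sample from $\rho$. For every outcome, whether or not it lies in $\mathcal G$, define
\[
\tau_j(t):=\frac1N\int_0^t|x^y(t')-X_j|^{-m}dt',\qquad T_*:=\sup\Big\{t\geq0:\sum_{j=1}^{N+1}\tau_j(t)\leq2^m\lambda+1\Big\}.
\]
By monotone convergence, $\sum_j\tau_j(T_*)\leq2^m\lambda+1$. The field that drives $x^y$ is symmetric in $X_1,\dots,X_{N+1}$, so the variables $\tau_j(T_*)$ are exchangeable. Hence
\[
\EE\,\tau_{N+1}(T_*)\leq\frac{2^m\lambda+1}{N+1}.
\]
Suppose that $\mathcal G$ occurs and $y\in\mathcal T$. If $T_*\geq t_y$, then $\tau_{N+1}(T_*)\geq\xi$ by \eqref{insertion}. If $T_*<t_y$, then $\sum_j\tau_j(T_*)=2^m\lambda+1$ by continuity, and \eqref{insertion} gives $\tau_{N+1}(T_*)\geq1\geq\xi$. Thus
\[
\PP(\mathcal G)\,N^{-1+\eta-o(1)}\,\xi\leq\frac{2^m\lambda+1}{N+1}.
\]
This says that $\PP(\mathcal G)\leq N^{-\eta+((m-1)A+m)\delta+o(1)}$, which tends to zero for small $\delta$.\\

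$\bullet$ Step 5: Start the trajectory from $x(0)\sim\mathcal N(0,b^2I)$. With probability tending to one, it enters $B$ through $\Sigma$ and, from there, satisfies $T_0<T_2$.

{\it Proof of Step 5.} Since $b/R\to\infty$, we have $\PP(|x(0)|\geq2R)\to1$. Fix a training set in $\mathcal E$. By Lemma \ref{coordinates}, every trajectory with $|x(0)|\geq2R$ reaches $\Sigma$, and it does so directly. On $\Sigma$ we have $|F|^\beta\leq CR^{1-d}$. Proposition \ref{hit}, applied to subsets of $\Sigma$, shows that the law of the entry point is at most $C$ times the uniform law. The claim follows from Steps 2 and 4.\\

$\bullet$ Step 6: Conclusion.

Call an index $i$ \emph{exceptional} if $X_i\in D$ and at least one of the following holds:
\[
\rank(i)\leq N^{\beta-\eta},\qquad \rho(X_i)\leq N^{-\kappa-\eta},\qquad |X_j-X_i|\leq2r\text{ for some }j\neq i .
\]
At most $N^{\beta-\eta}$ indices are of the first kind. The expected number of the second kind is at most $N|B|N^{-\kappa-\eta}$. By \eqref{harnack}, the expected number of the third kind is at most
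\[
CN\bar\rho|B|\cdot N\bar\rho\,r^d=rN^{\beta+2\eta+o(1)}.
\]
Since $r\leq N^{-3\eta}$, the expected number of exceptional indices is at most $N^{\beta-\eta+o(1)}$.

Let $S_i:=\partial B(X_i,r_0)\cap D\cap\Omega$, and fix a training set in $\mathcal E$. By Proposition \ref{hit} and \eqref{force}, the probability that $|x(0)|\geq2R$ and $S_i$ is reached directly is at most
\[
N^{o(1)}r_0^{d-1}(r/r_0)^{(m-1)\beta}=N^{-\beta+o(1)}.
\]
Hence the probability that $S_i$ is reached directly for some exceptional $i$ tends to zero.

On $\mathcal E$ and the event of Step 5, the trajectory lies at time $T_0$ on some sphere $\partial B(X_i,r_0)$, at a point where $\rho<e^2\bar\rho$. By \eqref{harnack}, $\overline B(X_i,r_0)\subset D$. So $S_i$ has been reached directly, and with probability tending to one $i$ is not exceptional.

In that case, consider a point $x$ with $a\leq|x-X_i|\leq r_0$. The $i$-th term of \eqref{field} points toward $X_i$ and has length at least $cN^{-1}r_0^{1-m}=cN^{(m-1)\delta}$. All other training points are at distance at least $r$ from $x$, so their terms have total length at most $CU_r(x)\leq N^{o(1)}$. The trajectory therefore stays in $\overline B(X_i,r_0)$ and returns $X_i$. In particular, $I=i$.

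We have shown that, with probability tending to one, the sampler returns $X_I$ and
\[
e^{-1}N^{-\kappa-\eta}\leq\rho(Y)\leq\sup_{t\geq0}\rho(x(t))\leq e^3N^{-\kappa+\eta},\qquad N^{\beta-\eta}\leq\rank(I)\leq\#\{j:X_j\in D\}.
\]
The last count has expectation at most $N^{\beta+\eta+o(1)}$. It is thus at most $N^{\beta+2\eta}$ with probability tending to one. Since $\eta$ can be arbitrarily small, the theorem follows.\qed

\subsection{Proof of Theorem \ref{modes}}\label{proofmodes}
Let $R$ be as in Appendix \ref{proofmain}. With probability tending to one, $\X\subset B(0,R)$, and then $F$ has no zeros outside this ball. Put $\bar F:=\EE F$ and $\zeta:=1-\gamma(m-1)>0$, so that $a^{1-m}\leq N^{1-\zeta}$.\\

$\bullet$ Step 1: With probability tending to one, $|F-\bar F|\leq2N^{-\zeta/3}$ on $B(0,R)$.

{\it Proof of Step 1.} By \eqref{kup}, the vector $k(|x-X_j|)(X_j-x)$ has length at most $Ca^{1-m}$. Its second moment is at most
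\[
C\int_{\R^d}\max\{|w|,a\}^{2-2m}dw\leq Ca^{1-m}a^{1-\alpha}\leq Ca^{1-m},
\]
where we used $2m-2>d$ and $\alpha\leq1$. Bernstein's inequality, applied to each coordinate, gives
\[
\PP\big(|F(x)-\bar F(x)|>N^{-\zeta/3}\big)\leq2d\exp(-cN^{\zeta/3}).
\]
Both fields are $Ca^{-m}$-Lipschitz. A union bound over a net of polynomial size proves the claim.\\

$\bullet$ Step 2: There is a constant $R_0\geq2$ such that $|\bar F(x)|\geq c|x|^{1-m}$ for $R_0\leq|x|\leq R$.

{\it Proof of Step 2.} We split $\bar F(x)=\int k(|x-y|)(y-x)\rho(y)\,dy$ into three regions. By \eqref{klow} and $3R\leq b$, the region $|y|\leq|x|/2$ contributes at least $c|x|^{1-m}$ in the direction $-x/|x|$. The kernel is odd, so the contribution of $B(x,1)$ has length at most
\[
C\sup_{B(x,1)}|\nabla\rho|\int_{|w|<1}|w|^{2-m}dw ,
\]
and this integral is finite. The remaining region contributes at most $C\,\PP(|X_1|>|x|/2)$ in length. By Assumption \ref{ass}, the last two bounds decay faster than any power of $|x|$, and they do not depend on $N$. This proves the claim.\\

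Since $R^{1-m}=N^{-o(1)}$, Steps 1 and 2 show that, with probability tending to one, all zeros of $F$ lie in $B(0,R_0)$. If $\rho$ is standard Gaussian, a Gaussian integration gives
\[
\bar F(x)=-x\int_{b^{-2}}^{a^{-2}}w^{\frac m2-1}(1+w)^{-\frac d2-1}\exp\Big(-\frac{w|x|^2}{2(1+w)}\Big)dw .
\]
Keeping only $1\leq w\leq4$, we get $|\bar F(x)|\geq c|x|$ on $B(0,R_0)$. Since $F(Y)=0$, Step 1 gives $|Y|\leq CN^{-\zeta/3}$ with probability tending to one.\qed

\end{document}
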